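# Two Points Are Least Favorable: Exact Contamination Thresholds and Error Exponents for Gaussian Location Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of contamination on a test between two simple hypotheses is known exactly. We show that in Gaussian location models, including the white noise model, no problem is more fragile than the two-point problem with the same clean error probability. Any test or estimator that works with $m$ clean observations can be turned into one that uses $O(m)$ observations and tolerates any fixed fraction of the two-point contamination threshold. The parameter space and the metric loss are arbitrary. One version attains the exponent bound of the Scheffé test without knowing the contamination proportion, and another attains Huber's optimal exponent, up to lower-order terms. As a consequence, the minimax risk under adversarial contamination equals the clean minimax risk at failure probability $e^{-n\epsilon^2}$, up to universal constants in the risk and the sample size. No logarithmic factor is lost.

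## 1 Introduction

In Huber's $\epsilon$-contamination model [12, 13], the observations are i.i.d. from
$$(1-\epsilon)P_\theta+\epsilon Q,$$
where $Q$ is arbitrary. Chen, Gao and Ren [5] built a decision theory for this model on a two-point inequality. The Scheffé test [11] between two distributions at total variation distance $\tau>2\epsilon$ does not use $\epsilon$, and its error is at most
$$4\exp\left(-\tfrac n2(\tau-2\epsilon)^2\right).\tag{1}$$
A tournament extends (1) to larger parameter spaces at the price of a covering number. This price suits the total variation loss. It can be far too high for composite tests, functionals and the other non-intrinsic losses left open in [5].

We ask whether (1) extends to an arbitrary problem at no price beyond the sample size that the problem needs on clean data. Let $P_\theta=N(\theta,I_d)$ with $1\le d\le\infty$, where $d=\infty$ is the white noise model. Suppose that a problem can be solved from $m$ clean observations with failure probability $\delta\in(0,1/4]$. Put
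$$b=\frac{\Phi^{-1}(1-\delta)}{\sqrt m},\qquad \tau=2\Phi(b)-1.\tag{2}$$
Testing $N(-b,1)$ against $N(b,1)$ with $m$ observations has minimax error exactly $\delta$, and $\tau$ is the total variation distance between these two laws. We call them the *matched pair*.

Our main result is that the matched pair is least favorable. The original problem can be solved from $n$ contaminated observations with failure probability at most
$$\exp\left(-\tfrac n2\big(\tau-2\epsilon-36b(m/n)^{1/4}\big)_+^2\right).\tag{3}$$
This holds even if an adversary inspects the sample and replaces $\epsilon n$ observations. Tests and real-valued estimators keep their accuracy, and other estimators lose a factor of two. In Huber's model, the threshold $\tau/2$ for $\epsilon$ improves to $\tau/(1+\tau)$, and the optimal two-point exponent is also attained. Neither threshold can be raised.

Earlier results on Gaussian location models treat particular losses. Prasadan and Neykov [21] and Peng and Neykov [20] determine the robust rate for Euclidean loss on star-shaped sets. Depersin and Lecué [10] study general norms without constraints. Signal detection under replacement was solved up to polylogarithmic factors by Narayanan [18] and Canonne et al. [4]; see Li and Neykov [15] for constrained versions. The standard generic conversions are much weaker than (3). Voting over batches tolerates $\epsilon\lesssim1/m$, and a union bound over outlier sets requires $\epsilon\log(1/\epsilon)\lesssim b^2$, whereas (3) allows $\epsilon\asymp b$ for small $b$. The closest general result is due to Cherapanamjeri and Lee [6]. They prove that adversarial robustness implies high confidence, and they exhibit obstacles to a black-box converse for heavy-tailed data. We obtain a sharp converse for Gaussian data.

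Section 2 constructs the test statistic, and Section 3 turns it into an estimator and a general minimax rule. Section 4 derives sharp rates for two functionals. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

Throughout, $Z\sim N(0,1)$ has distribution function $\Phi$, and $G\sim N(0,I_d)$. We write $[x]_k=(x\wedge k)\vee(-k)$ and $p_k=2\Phi(k)-1$. The class $\mathcal L$ consists of the bounded Borel functions $U$ on $\mathbb R^d$ with $|U(y+v)-U(y)|\le\|v\|$ for all $y$ and all $v\in\ell_2$. The law of $n$ observations in Huber's model is $\mathbb P_{(\epsilon,\theta,Q)}$. For a set $B$ of samples, $\mathbb P^{\rm rep}_{(\epsilon,\theta)}(B)$ is the outer probability that a sample from $P_\theta^n$ can be moved into $B$ by replacing at most $\epsilon n$ observations.

## 2 Robust Testing

Consider arbitrary hypotheses $H_0:\theta\in\Theta_0$ and $H_1:\theta\in\Theta_1$. Suppose a test on $m$ clean observations has both errors at most $\delta$. By sufficiency, its rejection probability given the sample mean is a function $h:\mathbb R^d\to[0,1]$ that does not depend on $\theta$. Then
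$$\mathbb E\,h(\theta+G/\sqrt m)\le\delta\tag{4}$$
for $\theta\in\Theta_0$, and $1-h$ satisfies (4) for $\theta\in\Theta_1$.

Fix $n\ge m$ and a cutoff $k>0$. We associate a statistic $V_h$ with every Borel $h:\mathbb R^d\to[0,1]$. For $U\in\mathcal L$, let $c(U)$ be Huber's location parameter of $U(G)$, that is, the solution of $\mathbb E[U(G)-c]_k=0$. Define
$$\Psi(a;U)=\mathbb E\,U(G)+p_k\,[a-c(U)]_k,\qquad a\in\mathbb R.$$
For $N\in\{0,\dots,n\}$ and $y\in\mathbb R^d$, set $W_0(N,y)=0$ if $N<22\sqrt{mn}$. Otherwise set
$$W_0(N,y)=\Big[N\sigma_N\,\Phi^{-1}\big(\mathbb E\,h(y/N+\sigma_NG)\big)\Big]_{bn},\qquad \sigma_N^2=\frac1m-\frac n{N^2}.\tag{5}$$
Given observations $x_1,\dots,x_n$, define for $1\le j\le n$ and $0\le N\le n-j$
$$W_j(N,y)=\Psi\big(W_{j-1}(N+1,y+x_j);\ W_{j-1}(N,y+\cdot\,)\big),\qquad V_h=\frac{W_n(0,0)}{p_k}.\tag{6}$$

To interpret this, think of $y$ in (5) as a sum of $N$ real observations and $n-N$ copies of $G$. Then $y/N+\sigma_NG$ has the law of a clean sample mean of size $m$, so $h$ can be applied to it. Step $j$ of (6) compares adding $x_j$ with adding pure noise, and clips the difference. If the recursion is started from $W_0(N,y)=\langle v,y\rangle$ with $\|v\|=1$, it returns $\sum_j[\langle v,x_j\rangle]_k$. Up to scaling, this is Huber's clipped log-likelihood ratio, and it becomes the Scheffé statistic as $k\to0$. The next theorem shows that $V_h$ always behaves like this sum.

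**Theorem 2.1.** *The statistic $V_h$ is well defined and has the following properties.*

*(a) Changing one observation changes $V_h$ by at most $2k$.*

*(b) If $h+h'\ge1$, then $V_h+V_{h'}\ge0$ for every sample.*

*(c) If (4) holds at $\theta$, then for all $\lambda\ge0$, $\epsilon\in[0,1]$ and $Q$,*
$$\mathbb E_{(\epsilon,\theta,Q)}\,e^{\lambda V_h}\le\exp\left(\frac{24\lambda b\sqrt{mn}}{p_k}\right)\Big\{(1-\epsilon)\,\mathbb E\,e^{\lambda[Z-b]_k}+\epsilon e^{\lambda k}\Big\}^n.$$

We use two choices of $k$. The first does not depend on $\epsilon$. The second comes from Huber's least favorable distributions [13]. Let $f_0,f_1$ be the densities of $N(-b,1)$ and $N(b,1)$. For $0<\epsilon<\tau/(1+\tau)$, there is a unique $k_*>0$ for which
$$q_0=(1-\epsilon)\big(f_0\vee e^{-2bk_*}f_1\big),\qquad q_1=(1-\epsilon)\big(f_1\vee e^{-2bk_*}f_0\big)$$
are probability densities. Indeed, their common mass decreases continuously from $(1-\epsilon)(1+\tau)>1$ to $1-\epsilon$. Write $\rho=\int\sqrt{q_0q_1}$.

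**Theorem 2.2.** *Suppose (4) holds at $\theta$.*

*(a) Let $k=(m/n)^{1/8}$ and $\eta=36b(m/n)^{1/4}$. For all $\epsilon$ and $Q$,*
$$\mathbb P^{\rm rep}_{(\epsilon,\theta)}\{V_h\ge0\}\le\exp\left(-\tfrac n2(\tau-2\epsilon-\eta)_+^2\right),\tag{7}$$
$$\mathbb P_{(\epsilon,\theta,Q)}\{V_h\ge0\}\le\exp\left(-\tfrac n2\big((1-\epsilon)\tau-\epsilon-\eta\big)_+^2\right).\tag{8}$$

*(b) Let $0<\epsilon<\tau/(1+\tau)$ and $k=k_*$. For all $Q$,*
$$\mathbb P_{(\epsilon,\theta,Q)}\{V_h\ge0\}\le\rho^n\exp\big(24b^2\sqrt{mn}/p_{k_*}\big).\tag{9}$$

By Theorem 2.1(b), $V_h<0$ implies $V_{1-h}>0$. Hence (7)–(9) bound both errors of the test $\mathbb I\{V_h\ge0\}$, uniformly over $\Theta_0$ and $\Theta_1$. The matched pair shows that the thresholds in (7) and (8) and the exponent in (9) are exact.

**Theorem 2.3.** *For any test of the matched pair based on $n$ observations, the larger of the two worst-case errors is at least*

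- *$1/2$ in Huber's model, if $\epsilon\ge\tau/(1+\tau)$;*
- *$\frac12\rho^n\exp(-bk_*\sqrt n)$ in Huber's model, if $0<\epsilon<\tau/(1+\tau)$;*
- *$1/2-o(1)$ as $n\to\infty$ under replacement, if $\epsilon>\tau/2$.*

**Remark 2.1.** The bounds take effect at $n=O(m)$, however small $b$ is. Let $b\le1$, so that $\tau\asymp b$, and let $\epsilon$ be at most $1-\alpha$ times the relevant threshold. Then (7) and (8) are at most $\exp(-c\alpha^2n\tau^2)$ once $n\ge C\alpha^{-4}m$, with universal $c,C$. For (9), note that
$$\alpha\tau\le{\sf TV}(q_0,q_1)\le bk_*\wedge\sqrt{1-\rho^2}.$$
Thus, for fixed $\alpha$, the exponent in (9) is $(1-O(\sqrt{m/n}))\,n\log(1/\rho)$.

**Remark 2.2.** The Lipschitz property of $\Phi^{-1}$ composed with Gaussian smoothing, which motivates (5), is classical [1] and underlies randomized smoothing [7]. Cummings and Durfee [9] enforce bounded sensitivity by recursive clipping over subsamples. The difficulty here is to clip without creating bias. We do so by comparing each observation with simulated noise, which leaves only the count $N$ to be controlled.

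## 3 Construction of Upper Bounds

Let $\Theta\subset\mathbb R^d$ be arbitrary, and let the target $T(\theta)$ lie in a separable metric space $(\mathcal T,L)$. Suppose an estimator $\hat T$ based on $m$ clean observations satisfies
$$\sup_{\theta\in\Theta}P_\theta^m\{L(\hat T,T(\theta))>r\}\le\delta.\tag{10}$$
Fix $r'>r$ and a dense sequence $\mathcal T_0\subset\mathcal T$. For $t\in\mathcal T_0$, let $h_t$ be the conditional probability of $\{L(\hat T,t)>r'\}$ given the sample mean. Define
$$\mathcal C=\{t\in\mathcal T_0:V_{h_t}<0\}.$$
The robust estimator $\tilde T$ is the first element of $\mathcal C$. If $\mathcal T=\mathbb R$ with its usual metric, we take $(\inf\mathcal C+\sup\mathcal C)/2$ instead. If $\mathcal C$ is empty, $\tilde T$ takes a fixed value.

**Theorem 3.1.** *Assume (10). Let $R>2r$, or $R>r$ if $\mathcal T=\mathbb R$, and take $r'$ close enough to $r$. For every $\theta\in\Theta$, the bounds (7)–(9) hold for the event $\{L(\tilde T,T(\theta))>R\}$, with the corresponding choices of $k$.*

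No covering number appears, because Theorem 2.1(b) excludes all distant candidates at once.

To state the minimax rule, we use minimax quantiles as in [16]. Let $\mathcal R_n(\delta)$ be the infimum of the radii $r$ for which some nonrandomized estimator satisfies (10) with $n$ clean observations. Define $\mathcal R_n^{\rm Hub}(\epsilon,\delta)$ and $\mathcal R_n^{\rm rep}(\epsilon,\delta)$ in the same way, using $\sup_Q\mathbb P_{(\epsilon,\theta,Q)}$ and $\mathbb P^{\rm rep}_{(\epsilon,\theta)}$.

**Theorem 3.2.** *There are universal constants $c,K>0$ with the following property. Let $\epsilon\le c$ and $e^{-cn}\le\delta\le1/4$, and put $\delta_\epsilon=\delta\wedge2e^{-n\epsilon^2}$. For every $\Theta$, $T$ and $L$,*
$$\mathcal R_n(\delta_\epsilon)\le\mathcal R_n^{\rm rep}(\epsilon,\delta)\le2\,\mathcal R_{\lfloor n/K\rfloor}(\delta_\epsilon),$$
$$\mathcal R_n(\delta)\le\mathcal R_n^{\rm Hub}(\epsilon,\delta)\le2\,\mathcal R_{\lfloor n/K\rfloor}(\delta_\epsilon).$$

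The first lower bound is the concentration argument of [6], and the upper bounds are the new part. For Huber's model, the two sides match when $\delta\le2e^{-n\epsilon^2}$. This is the confidence regime in which the rates of [5] are stated, up to the constant in the exponent. In that regime, contamination costs only constant factors for every metric loss.

## 4 Applications

Theorem 3.2 reduces a robust rate to a calculation on clean data. In this section, $\epsilon$ and $\delta$ are as in that theorem, and
$$u=\log(1/\delta)+n\epsilon^2.$$
Both corollaries also hold for $\mathcal R_n^{\rm Hub}(\epsilon,\delta)$ when $\delta\le2e^{-n\epsilon^2}$.

### 4.1 The Norm of a Hölder Function

Consider the white noise model and the Hölder class of [5, Section 5]. The wavelet coefficients of $f$ satisfy $|f_{lj}|\le M2^{-l(1/2+\beta)}$ for $l\ge0$ and $0\le j<2^l$. The target is $T(f)=\|f\|_2$, whose clean estimation is studied in [14].

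**Corollary 4.1.** *With constants depending only on $\beta$ and $M$,*
$$\mathcal R_n^{\rm rep}(\epsilon,\delta)\asymp(u/n^2)^{\frac\beta{4\beta+1}}\vee\sqrt{u/n}.$$

For $\delta=1/4$, the rate is
$$n^{-\frac{2\beta}{4\beta+1}}\vee(\epsilon^2/n)^{\frac\beta{4\beta+1}}\vee\epsilon.$$
The outer terms are the clean rate and the modulus of continuity. The middle term exceeds both when $n^{-1/2}\ll\epsilon\ll n^{-\beta/(2\beta+1)}$.

### 4.2 A Linear Functional of a Sparse Vector

Let $\Theta$ be the set of $s$-sparse vectors in $\mathbb R^d$, where $1\le s\le d<\infty$, and let $T(\theta)=\sum_j\theta_j$.

**Corollary 4.2.** *With universal constants,*
$$\mathcal R_n^{\rm rep}(\epsilon,\delta)^2\asymp\frac{s^2}n\log\left(1+\frac{du}{s^2}\right)+\frac{su}n.$$

For $\epsilon=0$ and fixed $\delta$, this is the rate of [8]. For fixed $\delta$, $n\epsilon^2\ge1$ and $s^2\ge du$, it is $d\epsilon^2$, although the squared modulus of continuity is only of order $s\epsilon^2$.

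## 5 Discussion

Some assumption on the model is necessary. A point mass at zero and a Bernoulli$(q)$ law can be tested with clean error $(1-q)^m$. This gives $b\asymp\sqrt q$ for small $q$ and large $m$, yet contamination $\epsilon=q$ makes the two laws indistinguishable. Our proof uses Gaussian isoperimetry and the fact that the noise can be simulated without knowing $\theta$. It does not cover unknown covariance matrices or the random design regressions of [5].

In Huber's model with $\delta$ fixed, Theorem 3.2 need not be tight, since mean testing is strictly easier against an oblivious adversary than against an adaptive one [4]. We also make no claim that the remainder $(m/n)^{1/4}$ is optimal, or that (6) can be computed efficiently.

## 6 Proofs

We use three classical facts. All hold for $d\le\infty$.

*Gaussian isoperimetry* [2]. For $U\in\mathcal L$, $t\in\mathbb R$ and $x\ge0$,
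$$\mathbb P\{U(G)\le t+x\}\ge\Phi\big(\Phi^{-1}(\mathbb P\{U(G)\le t\})+x\big).\tag{11}$$

*Hypercontractivity* [19]. Let $g=\sum_{l\ge0}g_l$ be the Hermite decomposition of a bounded function. For $0\le\nu\le1$, put $S_\nu g(w)=\mathbb E\,g(\nu w+\sqrt{1-\nu^2}\,G)$. Then $S_\nu g=\sum_l\nu^lg_l$ and $\|S_\nu g\|_2\le\|g\|_{1+\nu^2}$, with norms taken under the law of $G$.

*Marton's inequality* [17]. If measurable sets $A,B$ of samples are at Hamming distance at least $t$, then $P^n(A)P^n(B)\le e^{-t^2/n}$.

### 6.1 Proofs in Section 2

The first lemma shows that linear functions are extremal for one clipped observation.

**Lemma 6.1.** *For $U\in\mathcal L$, the equation defining $c(U)$ has a unique solution. For every $x\ge0$ and every smooth, nondecreasing, convex $\Lambda$,*
$$\mathbb E\,\Lambda\big([U(G)-c(U)-x]_k\big)\le\mathbb E\,\Lambda\big([Z-x]_k\big).\tag{12}$$

*Proof.* A solution $c$ exists by continuity. Put
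$$\Delta(t)=\mathbb P\{U(G)-c>t\}-\mathbb P\{Z>t\}.$$
By (11), if $\Delta(t)\le0$, then $\Delta(t')\le0$ for all $t'>t$. So there is $t_0\in[-\infty,\infty]$ with $\Delta>0$ to the left of $t_0$ and $\Delta\le0$ to the right. The equation for $c$ says that $\int_{-k}^k\Delta=0$, which forces $t_0<k$.

The left side of (12) minus the right side equals $\int w\Delta$, where $w(t)=\Lambda'(t-x)\,\mathbb I\{|t-x|<k\}$. The function $w$ is nonnegative, vanishes on $[-\infty,-k]$, and is nondecreasing on $[-\infty,k)$. Since $\Delta\le0$ on $[k,\infty)$,
$$\int w\Delta\le\int_{-k}^kw\Delta=\int_{-k}^k\big(w(t)-w(t_0)\big)\Delta(t)\,dt\le0.$$
This proves (12) for any solution $c$. Taking $\Lambda(t)=t$ gives $\mathbb E[U(G)-c-x]_k<0$ for all $x>0$, so the solution is unique. ∎

The factor $p_k$ in $\Psi$ is chosen to make the next lemma true.

**Lemma 6.2.** *For $U,U'\in\mathcal L$ and real $a,a',t$:*

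*(i) $\Psi(-a;-U)=-\Psi(a;U)$ and $\Psi(a+t;U+t)=\Psi(a;U)+t$;*

*(ii) if $a\le a'$ and $U\le U'$, then $\Psi(a;U)\le\Psi(a';U')$;*

*(iii) $|\Psi(a;U)-\Psi(a';U')|\le|a-a'|\vee\sup|U-U'|$.*

*Proof.* By uniqueness, $c(\cdot)$ is odd, is monotone, and commutes with adding constants. This gives (i).

For (ii), let $U\le U'$ and $x=c(U')-c(U)$, so that $0\le x\le\sup(U'-U)$. Since clipping is 1-Lipschitz, (12) gives
$$0=\mathbb E[U'(G)-c(U)-x]_k\le\mathbb E(U'-U)(G)+\mathbb E[Z-x]_k.$$
Moreover, $\mathbb E[Z-x]_k=-p_kx+o(x)$ as $x\to0$. Apply the display to consecutive members of the sequence $U+(i/J)(U'-U)$, $0\le i\le J$, all of which lie in $\mathcal L$. Summing over $i$ and letting $J\to\infty$ yields
$$p_k\{c(U')-c(U)\}\le\mathbb E(U'-U)(G).$$
Therefore
$$\Psi(a';U')-\Psi(a;U)\ge\mathbb E(U'-U)(G)-p_k\{c(U')-c(U)\}\ge0.$$
Part (iii) follows from (i) and (ii). ∎

The last lemma controls all values of $N$ simultaneously. It is the only place where (4) is used.

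**Lemma 6.3.** *Each $W_0(N,\cdot)$ belongs to $\mathcal L$. If (4) holds at $\theta$, then*
$$F_0(y)=\max_{0\le N\le n}\{W_0(N,N\theta+y)+bN\}$$
*belongs to $\mathcal L$ and satisfies $\mathbb E\,F_0(\sqrt n\,G)\le24b\sqrt{mn}$.*

*Proof.* The Neyman–Pearson lemma gives
$$\mathbb E\,h(y+v+\sigma G)\le\Phi\big(\Phi^{-1}(\mathbb E\,h(y+\sigma G))+\|v\|/\sigma\big).$$
Hence $W_0(N,\cdot)\in\mathcal L$, with the clipping in (5) taking care of infinite values. It follows that $F_0\in\mathcal L$.

Let $g(w)=h(\theta+w/\sqrt m)$ and $\ell=\log(1/\delta)\ge\log4$. Then $0\le g\le1$ and $g_0=\mathbb E\,g(G)\le\delta$. For $0<\alpha\le1$, hypercontractivity gives
$$\alpha^l\|g_l\|_2\le\|g\|_{1+\alpha^2}\le\delta^{1/(1+\alpha^2)}\le\delta e^{\ell\alpha^2}.$$
By Chebyshev's inequality, the set
$$A=\{w:|g_l(w)|\le2^l\|g_l\|_2\ \text{for all }l\ge1\}$$
has Gaussian measure at least $1-\sum_{l\ge1}4^{-l}=2/3$.

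Fix $N\ge22\sqrt{mn}$ and put $\nu=\sqrt{mn}/N\le1/22$. For $4\nu\le\alpha\le1$, almost everywhere on $A$,
$$S_\nu g\le\delta+\delta e^{\ell\alpha^2}\sum_{l\ge1}(2\nu/\alpha)^l\le\delta\left(1+\frac{4\nu}\alpha e^{\ell\alpha^2}\right).$$
Take $\alpha=4\nu\vee\ell^{-1/2}$. If $\alpha=\ell^{-1/2}$, the last bracket is $1+4e\nu\sqrt\ell\le e^{11\nu\ell}$. Otherwise $\ell\alpha^2\ge1$, and the bracket is at most $e^{32\nu^2\ell}\le e^{11\nu\ell}$. In both cases,
$$S_\nu g\le e^{-(1-11\nu)\ell}.$$

The function $\zeta(t)=\Phi^{-1}(1-e^{-t})$ is concave, being the inverse of the increasing convex function $-\log(1-\Phi)$. It satisfies $\zeta(\log2)=0$ and $\zeta(\ell)=b\sqrt m$. Since $(1-11\nu)\ell\ge\ell/2\ge\log2$, we get
$$-\Phi^{-1}(S_\nu g)\ge b\sqrt m\,\frac{(1-11\nu)\ell-\log2}{\ell-\log2}\ge b\sqrt m\,(1-22\nu).$$
At $y=N\theta+\sqrt n\,w$, the expression inside the clipping in (5) equals
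$$\frac{N\sqrt{1-\nu^2}}{\sqrt m}\,\Phi^{-1}(S_\nu g(w)).$$
For almost every $w\in A$, this is at most $-bN(1-\nu)(1-22\nu)\le-bN+23b\sqrt{mn}$. Clipping preserves the bound because $-bn\le-bN$. The bound is immediate when $N<22\sqrt{mn}$.

Thus $F_0(\sqrt n\,G)\le23b\sqrt{mn}$ with probability at least $2/3$. By (11), its mean is at most $23b\sqrt{mn}+\sqrt n\,\mathbb EZ_+$. Finally, $\mathbb EZ_+<\Phi^{-1}(3/4)\le b\sqrt m$. ∎

*Proof of Theorem 2.1.* By Lemma 6.3, Lemma 6.2(iii) and induction, every $W_j(N,\cdot)$ lies in $\mathcal L$. Joint measurability in $y$ and the data follows from Fubini's theorem, because $c(U)<t$ if and only if $\mathbb E[U(G)-t]_k<0$.

Changing $x_j$ leaves $W_{j-1}$ unchanged and changes $W_j$ by at most $2kp_k$, uniformly in $(N,y)$. By Lemma 6.2(iii), later steps do not enlarge this difference. This proves (a).

If $h+h'\ge1$, the corresponding starting functions satisfy $W_0'\ge-W_0$. By Lemma 6.2(i) and (ii), this inequality persists through (6). This proves (b).

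For (c), put $z_j=x_j-\theta$ and define $F_j\in\mathcal L$ by
$$F_j(y)=\Psi\big(F_{j-1}(y+z_j)-b;\ F_{j-1}(y+\cdot\,)\big).$$
We claim that for every sample,
$$W_j(N,N\theta+y)\le F_j(y)-bN.\tag{13}$$
This holds for $j=0$ by definition. If it holds for $j-1$, then Lemma 6.2 and the identity $N\theta+y+x_j=(N+1)\theta+y+z_j$ give
$$W_j(N,N\theta+y)\le\Psi\big(F_{j-1}(y+z_j)-b(N+1);\ F_{j-1}(y+\cdot\,)-bN\big)=F_j(y)-bN.$$

Let $\gamma_j=N(0,(n-j)I_d)$ and $U_{j,y}=F_{j-1}(y+\cdot\,)$. Integrating the definition of $F_j$ gives
$$\int F_j\,d\gamma_j=\int F_{j-1}\,d\gamma_{j-1}+p_k\xi_j,\qquad \xi_j=\int\big[U_{j,y}(z_j)-c(U_{j,y})-b\big]_k\,d\gamma_j(y).$$
Since $\gamma_n$ is the point mass at zero, (13) and Lemma 6.3 yield
$$V_h\le\frac{F_n(0)}{p_k}\le\frac{24b\sqrt{mn}}{p_k}+\sum_{j=1}^n\xi_j.\tag{14}$$

The functions $U_{j,y}$ depend on the data only through $x_1,\dots,x_{j-1}$. Condition on these observations. If $x_j$ is drawn from $P_\theta$, then $z_j$ has the law of $G$. Jensen's inequality in $y$ and Lemma 6.1 then bound the conditional mean of $e^{\lambda\xi_j}$ by $\mathbb E\,e^{\lambda[Z-b]_k}$. If $x_j$ is drawn from $Q$, we use $\xi_j\le k$. Hence
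$$\mathbb E_{(\epsilon,\theta,Q)}\big(e^{\lambda\xi_j}\mid x_1,\dots,x_{j-1}\big)\le(1-\epsilon)\,\mathbb E\,e^{\lambda[Z-b]_k}+\epsilon e^{\lambda k}.$$
Iterating this bound in (14) proves (c). ∎

*Proof of Theorem 2.2.* The expression $\Phi(b+t)+\Phi(b-t)-2\Phi(b)$ vanishes at $b=0$. Its derivative in $b$ is at least $-t^2\sup|\Phi'''|=-t^2/\sqrt{2\pi}$. Therefore
$$\mathbb E[Z-b]_k=k-\int_0^k\{\Phi(b+t)+\Phi(b-t)\}\,dt\le-k\tau+bk^3/7.$$
For $k=(m/n)^{1/8}\le1$, we have $p_k\ge0.68k$, so
$$\frac{24b\sqrt{mn}}{p_k}+\frac{nbk^3}7\le nk\eta.$$
The expression in braces in Theorem 2.1(c) is the moment generating function of a variable with values in $[-k,k]$. Hoeffding's lemma gives
$$\mathbb E_{(\epsilon,\theta,Q)}e^{\lambda V_h}\le\exp\Big(-\lambda nk\big((1-\epsilon)\tau-\epsilon-\eta\big)+n\lambda^2k^2/2\Big).\tag{15}$$
Markov's inequality and optimization over $\lambda\ge0$ prove (8).

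By Theorem 2.1(a), replacement can produce $V_h\ge0$ only if the clean sample has $V_h\ge-2k\epsilon n$. Applying (15) with no contamination to this event proves (7).

For (9), note that $q_1/q_0=e^{2b[x]_{k_*}}$. Also, $q_0-(1-\epsilon)f_0$ has mass $\epsilon$ and is supported on $[k_*,\infty)$. Thus
$$\rho=\int e^{b[x]_{k_*}}q_0(x)\,dx=(1-\epsilon)\,\mathbb E\,e^{b[Z-b]_{k_*}}+\epsilon e^{bk_*}.$$
Now take $\lambda=b$ in Theorem 2.1(c). ∎

*Proof of Theorem 2.3.* These are standard two-point arguments. If $\epsilon\ge\tau/(1+\tau)$, then $(1-\epsilon)(f_0\vee f_1)$ has mass at most one. Any density above it belongs to both contamination neighborhoods, which proves the first claim.

In the second case, $q_0$ and $q_1$ belong to the respective neighborhoods. The sum of the two errors is therefore at least
$$\int q_0^{\otimes n}\wedge q_1^{\otimes n}=\rho^n\,\mathbb E\exp\Big(-b\Big|\sum_i[Y_i]_{k_*}\Big|\Big),$$
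where the $Y_i$ are i.i.d. with the symmetric density $\sqrt{q_0q_1}/\rho$. The absolute sum has mean at most $k_*\sqrt n$, and Jensen's inequality gives the claim.

Finally, a sample from either $f_0$ or $f_1$ can be turned into a sample from $(f_0+f_1)/2$ by replacing a Binomial$(n,\tau/2)$ number of observations. If $\epsilon>\tau/2$, this number is at most $\epsilon n$ with probability tending to one. ∎

### 6.2 Proofs in Section 3

*Proof of Theorem 3.1.* Choose $t_\theta\in\mathcal T_0$ within $r'-r$ of $T(\theta)$. By (10), $h_{t_\theta}$ satisfies (4) at $\theta$. Theorem 2.2 therefore bounds the probability that $t_\theta\notin\mathcal C$.

If $L(t,t')>2r'$, then $h_t+h_{t'}\ge1$. By Theorem 2.1(b), $t$ and $t'$ cannot both lie in $\mathcal C$. So $\mathcal C$ has diameter at most $2r'$ for every sample. When $t_\theta\in\mathcal C$, its first element is within $3r'-r$ of $T(\theta)$. In the real-valued case, its midpoint is within $2r'-r$. These radii are at most $R$ when $r'$ is close to $r$. ∎

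*Proof of Theorem 3.2.* The lower bound for Huber's model follows by taking $Q=P_\theta$.

For replacement, consider an estimator with radius $r$ and failure probability at most $\delta$. Fix $\theta$, and let $B$ be the set of samples on which its error exceeds $r$. Then $P_\theta^n(B)\le\delta$. Moreover, some measurable set of probability at least $3/4$ lies at Hamming distance greater than $\epsilon n$ from $B$. Marton's inequality gives $P_\theta^n(B)\le2e^{-n\epsilon^2}$. Hence $\mathcal R_n(\delta_\epsilon)\le r$.

For the upper bounds, let $m=\lfloor n/K\rfloor$ and $\ell=\log(1/\delta_\epsilon)$, and define $b,\tau$ by (2) with $\delta_\epsilon$ in place of $\delta$. Take $c=1/(4K)$. Then $\log4\le\ell\le cn$, so $n\ge4K$ and $m\ge n/(2K)$. Gaussian tail bounds give
$$c_1\sqrt{K\ell/n}\le b\le\sqrt{2\ell/m}\le1$$
for a universal $c_1>0$. We also have $\tau\ge0.68b$, $\eta\le36bK^{-1/4}$ and $\epsilon\le\sqrt{2\ell/n}$. For a large enough universal $K$, it follows that
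$$(1-\epsilon)\tau-\epsilon-\eta\ \ge\ \tau-2\epsilon-\eta\ \ge\ \sqrt{2\ell/n}.$$
Thus (7) and (8) are at most $e^{-\ell}\le\delta$. Apply Theorem 3.1 with any $r>\mathcal R_m(\delta_\epsilon)$. ∎

### 6.3 Proofs in Section 4

Since $\log(1/\delta_\epsilon)\asymp u$, it suffices by Theorem 3.2 to show that $\mathcal R_n(e^{-u})$ has the stated order whenever $\log4\le u\le n$. The Gaussian, chi-square and Bernstein tail bounds used below can be found in [3].

Both lower bounds use the following observation. Suppose $T(0)=0$ and a prior is supported on $\{T=t\}$. Suppose also that the likelihood ratio of the resulting mixture with respect to $P_0^n$ has second moment at most $e^{u/2}$. Then $\mathcal R_n(e^{-u})\ge|t|/2$. Otherwise, some test would have level $e^{-u}$ and power at least $3/4$, and the Cauchy–Schwarz inequality would give $9/16\le e^{-u/2}\le1/2$.

*Proof of Corollary 4.1.* Choose $D=2^l\asymp(n^2/u)^{1/(4\beta+1)}$. Let $Y$ contain the $2D-1$ averaged empirical coefficients of levels at most $l$, and let $t$ be the norm of its mean. Then $0\le\|f\|_2-t\lesssim D^{-\beta}$. Define
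$$\hat T=\big(\|Y\|^2-(2D-1)/n\big)_+^{1/2}.$$
With probability at least $1-e^{-u}$,
$$|\hat T^2-t^2|\lesssim t\sqrt{u/n}+(\sqrt{Du}+u)/n.$$
On this event, $|\hat T-t|\lesssim\sqrt{u/n}+(Du)^{1/4}/\sqrt n$. The last term is of order $D^{-\beta}$, which proves the upper bound.

For the lower bound, give the $D$ coefficients of level $l$ independent uniform signs and magnitude $a=c'D^{-1/2-\beta}$, and set the others to zero. The second moment is $\cosh(na^2)^D\le e^{Dn^2a^4/2}\le e^{u/2}$ for small $c'$, and the norm is $c'D^{-\beta}$. A single coefficient $f_{00}=c'\sqrt{u/n}$ gives the other term. ∎

*Proof of Corollary 4.2.* By scaling, we may work with one observation $Y=\theta+G$. The upper bound has three cases, and each estimate below holds with probability at least $1-e^{-u}$.

If $du\le s^2$, the estimator $\sum_jY_j$ has squared error $O(du)$, and $du\asymp s^2\log(1+du/s^2)$.

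If $u\ge s$, let $\hat\theta$ be the least squares estimator over $\Theta$. Then
$$|T(\hat\theta)-T(\theta)|^2\le2s\|\hat\theta-\theta\|^2\le8s\max_{|S|\le2s}\|G_S\|^2\lesssim s^2\log(ed/s)+su.$$
This suffices because $\log(ed/s)\lesssim\log(1+du/s^2)$.

In the remaining case, put $t^2=2\log(du/s^2)$ and $\hat T=\sum_j(Y_j-[Y_j]_t)$. Then
$$|\hat T-T(\theta)|\le2st+\Big|\sum_{j=1}^d(G_j-[G_j]_t)\Big|.$$
The summands are symmetric, and each exceeds $x$ in absolute value with probability at most $e^{-t^2/2}e^{-x^2/2}$. Bernstein's inequality bounds the sum by $O\big((de^{-t^2/2}u)^{1/2}+u\big)=O(s)$. This completes the upper bound.

For the lower bound, place the value $a$ on a uniformly random set $S$ of size $s$. With $S'$ an independent copy, the second moment is
$$\mathbb E\,e^{a^2|S\cap S'|}\le\exp\big(s^2(e^{a^2}-1)/d\big),$$
by Hoeffding's comparison of sampling with and without replacement. The choice $a^2=\log(1+du/(2s^2))$ gives the first term. A fixed support with $a^2=u/(2s)$ gives the second. ∎

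## References

1. D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.
2. C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
3. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
4. C. Canonne, S. B. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273, 2023.
5. M. Chen, C. Gao and Z. Ren. A general decision theory for Huber's $\epsilon$-contamination model. arXiv:1511.04144, 2015.
6. Y. Cherapanamjeri and D. Lee. Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306, 2024.
7. J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
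8. O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 2017.
9. R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. *SODA*, 2020.
10. J. Depersin and G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995, 2021.
11. L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
12. P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.
13. P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1965.
14. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
15. Y. Li and M. Neykov. Efficient robust constrained signal detection via Kolmogorov width approximations. arXiv:2605.11238, 2026.
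16. T. Ma, K. A. Verchand and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
17. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.
18. S. Narayanan. Private high-dimensional hypothesis testing. *COLT*, 2022.
19. E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
20. T. Peng and M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283, 2026.
21. A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832, 2024.
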